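# A Lower Bound for the Linear Programming Penalty Method under Every Pivoting Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the penalty function method for linear programming in the form given by Bartels and by Gamble, Conn and Pulleyblank. Each pivot continues until the penalty function stops decreasing, and a nonbasic variable may move only into its feasible range. We construct feasible linear programs in $n$ variables on which this method, started from the slack basis, needs $2^{\Omega(n^{1/3})}$ pivots under every pivoting rule and every sequence of penalty parameters. Thus the quasi-polynomial bound of Kalai and Kleitman has no analogue for this method. The examples are not network problems, and the bound is in terms of the number of variables, not the length of the data.

## 1. Introduction

A linear program with bounded variables is a problem of the form

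$$\text{(LP)}\qquad \text{minimize } cx \quad\text{subject to } Ax=b,\quad 0\le x\le u .$$

The Simplex method solves it by moving among feasible bases. The penalty function methods of Conn [5] and Bartels [3] allow constraints to be violated, at a price. Bartels' method moves among bases of $Ax=b$ and decreases

$$\Phi_\alpha(x)=cx+\alpha\sum_j\max(0,\,-x_j,\,x_j-u_j),$$

where $\alpha>0$ is the penalty parameter. Gamble, Conn and Pulleyblank [7] specialized it to networks, and found that it saved about a third of the Simplex pivots on their largest random problems. Their formulation has two distinguishing features.

i) A pivot need not end at the first bound it meets. It ends at the first point beyond which $\Phi_\alpha$ no longer decreases.

ii) A nonbasic variable may move only into its feasible range. If no such move decreases $\Phi_\alpha$ and the basis is infeasible, then $\alpha$ is increased.

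Feature ii) is their *early termination condition*. They justify it by proving that no feasible basic solution then has a smaller value of $\Phi_\alpha$, and they note that this holds for general linear programs. By *the penalty method* we mean the algorithm for (LP) with features i) and ii). The entering variable and the values of $\alpha$ remain to be chosen.

Since the penalty method can take long steps through the infeasible region, one might hope that good choices would give it a good worst case bound. Our main objective is to show that no choices do. We construct feasible instances of (LP) with $n$ variables, $d$ of them nonbasic, on which **every** sequence of pivots from the slack basis to a feasible basis has length

$$2^{\Omega(\sqrt d\,)}=2^{\Omega(n^{1/3})}.$$

No degenerate pivot occurs. The bound applies to randomized rules, to rules with memory, and to rules which know a solution in advance. The instances have $c=0$, so it also applies to every way of choosing $\alpha$. On such instances the penalty method is a Phase I procedure of the kind described by Maros [11], which minimizes the sum of infeasibilities along each edge.

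Lower bounds for the Simplex method, beginning with Klee and Minty [10], concern particular rules or classes of paths; see [1] and, for all coherent monotone paths, [4]. A bound like ours cannot hold for all of its paths. Kalai [8], using the argument of Kalai and Kleitman [9], showed that if a generic linear function has an optimum on a $d$-dimensional polyhedron with $n$ facets, then an improving path of length $n^{O(\log d)}$ leads to it from every vertex (see [12, Theorem 3.10]).

The closest earlier results we know are those of Disser and Mosis [6] and of Bach, Disser, Huiberts and Mosis [2]. They prove exponential bounds for the active set method under every rule, by maximizing a nonlinear, nonconcave function which leaves one improving edge at each step. In our examples the problem is linear and the function being minimized is convex.

Like Klee and Minty, we make the algorithm solve a smaller example twice. However, we do not force a single path. Between the two runs the rule is allowed to choose one part of the smaller example and omit it from the second run. It cannot omit two, and this gives the Fibonacci recurrence.

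In Section 2 we restate the method geometrically. Section 3 shows how one extra variable can bring constraints into play in stages. The construction is given in Section 4 and analyzed in Sections 5 and 6, and the lower bound is deduced in Section 7. In Section 8 we show that, for nondegenerate problems, removing the early termination condition restores a quasi-polynomial bound.

## 2. Penalty Function Method

A *system* in the variables $x\in\mathbb R^d$ is a finite set of constraints $a_jx\ge b_j$, each with a *weight* $w_j>0$. It always contains the *sign constraints* $x_m\ge0$, which have a common weight $\omega$. The others are *working constraints*. The *value* of a constraint is $a_jx-b_j$, and the *penalty* of the system is

$$\Phi(x)=\sum_j w_j\max(0,\;b_j-a_jx).$$

A *vertex* is a set $N$ of $d$ constraints whose vectors $a_j$ are linearly independent. These constraints are *nonbasic*, and we identify $N$ with the point $x^N$ at which they are tight. A vertex need not be feasible. It is *nondegenerate* if no other constraint is tight there, and a system is nondegenerate if all its vertices are.

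To *release* a constraint of $N$ is to move along the ray on which its value increases while the rest of $N$ stays tight. The *slope* is the right derivative of $\Phi$ along this ray. At a nondegenerate vertex only the violated constraints contribute to it. A constraint of $N$ is *eligible* if its slope at $x^N$ is strictly negative. The algorithm is as follows.

1. Start at the origin, with the sign constraints nonbasic.
2. If no constraint is eligible, stop. Otherwise choose any eligible constraint.
3. Release it, and move to the first point at which the slope is nonnegative. Replace it in $N$ by a constraint which has become tight. Go to Step 2.

To see that this is the penalty method, take a nondegenerate system and use the quantities $\xi_j=w_j(a_jx-b_j)$ as the variables of (LP). The equations express the $\xi_j$ of the working constraints in terms of those of the sign constraints. Let $c=0$, and let the upper bounds exceed all values of the $\xi_j$ at vertices. The origin is then the slack basis. Near the convex hull of the vertices we have $\Phi_\alpha=\alpha\Phi$, so the upper bounds play no part and the slopes are positive multiples of the reduced costs. Hence the permitted pivots are those above, whatever the value of $\alpha$.

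Let $N$ and $N'$ be nondegenerate vertices which differ in one constraint. Whether a pivot leads from $N$ to $N'$ depends only on the vectors $a_j$, the weights, and the sets of constraints violated at $N$ and at $N'$. Indeed, these determine whether $N'$ lies on the ray, the slope at $N$, and the slopes just before and just after $N'$. We will often use two consequences.

(A) Such a pivot is unaffected by a change in the $b_j$ which is too small to alter the sign of any nonzero value at a vertex.

(B) It is unaffected by adding constraints which hold strictly at both $N$ and $N'$.

## 3. Adding Constraints in Stages

Let $P_0\subset P_1\subset\dots\subset P_4$ be systems in the same variables, with penalties $\Phi_0,\dots,\Phi_4$. (From now on a subscript on $\Phi$ denotes a stage.) Let $\theta_0>\dots>\theta_4=0$.

**Definition:** A *staged run* starts at the origin in stage 0. A move from a vertex $N$ in stage $i$ is either a pivot of $P_i$ or, if $\Phi_i(N)<\theta_i$, a *passage* to stage $i+1$ at the same vertex. The passage is *clean* if $N$ is nondegenerate in $P_{i+1}$ and $\theta_{i+1}<\Phi_{i+1}(N)<\theta_i$.

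We imitate staged runs in a single system $P^*$ with one more variable $h$. A constraint $ax\ge b$ which first appears in $P_i$ keeps its weight and becomes

$$ax\ge b(1+h)-M_i ,$$

where $M_0=0$. For $i=1,\dots,4$ we add the constraint $h\ge\Lambda_i$, called *rung* $i$, with weight $\theta_{i-1}-\theta_i$. Rung 0 is the sign constraint $h\ge\Lambda_0=0$. If $N$ is a vertex of $P_i$, let $(N,i)$ be the vertex of $P^*$ formed by $N$ and rung $i$.

The constants are chosen in the order $M_1,\Lambda_1,\dots,M_4,\Lambda_4$.

- Take $M_i$ so large that the constraints first appearing in $P_i$ hold strictly at every $(N,l)$ with $l<i$.
- Take $\Lambda_i>\Lambda_{i-1}$ so large that lowering the right-hand sides of $P_i$ by the corresponding amounts $M_l/(1+\Lambda_i)$, $l\le i$, alters the sign of no nonzero value at a vertex.

These choices do not depend on the weights, and they remain valid if working constraints of $P_0$ are deleted.

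**Theorem 1** *As long as the vertices met are nondegenerate and the passages are clean, the pivots of $P^*$ are exactly the moves of a staged run, and the corresponding vertices $(N,i)$ are nondegenerate. If $P_4$ has a strictly feasible point, then so does $P^*$.*

**Proof.** On the hyperplane $h=\Lambda_i$, divide the other variables by $1+\Lambda_i$. This gives a slight perturbation of $P_i$, together with later constraints which hold strictly at its vertices. So $(N,i)$ is nondegenerate, and by (A) and (B) the pivots which keep $h$ fixed are those of $P_i$.

When rung $i$ is released, the other variables change at the rate $x^N$. The value of each constraint coming from $P_4$ therefore changes at the rate $ax^N-b$. The higher rungs have total weight $\theta_i$, so the slope is $\Phi_i(N)-\theta_i$. Thus the rung is eligible exactly when a passage is allowed. The slope just before $(N,i+1)$ is $\Phi_{i+1}(N)-\theta_i<0$, and just after it is $\Phi_{i+1}(N)-\theta_{i+1}>0$. Hence the pivot ends there.

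If $x$ is strictly feasible for $P_4$ and $h>\Lambda_4$, then $((1+h)x,h)$ is strictly feasible for $P^*$. □

## 4. The Construction

Let $F_0=0$, $F_1=1$ and $F_r=F_{r-1}+F_{r-2}$.

**Definition:** A system with rational data is *$k$-hard* if its working constraints are partitioned into $k$ *groups* and

i) it is nondegenerate and has a strictly feasible point;

ii) for all sufficiently small $\omega>0$, if any $r$ groups are retained and the rest deleted, then every vertex reached from the origin in fewer than $F_r$ pivots violates a working constraint.

The system with the two groups $\{x_1\ge1\}$ and $\{x_2\ge1\}$ is 2-hard. Now let $L$ be $k$-hard, $k\ge2$. Let its variables be $x\in\mathbb R^d$, and let its working constraint $a_jx\ge b_j$ have weight $w_j$ and lie in group $g(j)$. We define systems $P_0,\dots,P_4$ for which a perturbation of $P^*$ will be $(k+1)$-hard.

Choose a strictly feasible point $p$ of $L$ such that $L$ together with the constraints $x\ge p$ is nondegenerate. Let $\mathcal V$ be the set of vertices of this enlarged system. Choose $\gamma,q>0$ with

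$$2\gamma<\|x-p\|_1<q\qquad\text{for all }x\in\mathcal V\setminus\{p\},$$

and put $Y=2q/\gamma$ and $C=1+Y>5$. Let $X=p+2\beta(1,\dots,1)$, where $\beta>0$ is so small that the box $p\le x\le X$ is strictly feasible for $L$ and $2\beta dC<q$. Then also $2\beta d<\gamma$. Put $\sigma_j=a_jX-b_j>0$.

The new variables are $y$, $v$ and $s_1,\dots,s_k$. We use the following abbreviations, whose constants are fixed below:

$$S=\sum_e s_e,\qquad t=1+KS,\qquad \tau=Ct,\qquad z=y-Yt,$$

$$\tilde s_e=s_e-\kappa z,\qquad \tilde S=\sum_e\tilde s_e,$$

$$G_e=\varepsilon+\kappa'z-C(1+K\tilde S)+\tilde s_e,\qquad \Psi_e=\sum_{f\ne e}G_f .$$

Notice that $t+y=\tau+z$. The system $P_i$ consists of the sign constraints on $x,y,v,s$ and those constraints of Table 1 whose number is at most $i$. The index $m$ runs from 1 to $d$, and $e$ from 1 to $k$.

| | Constraint | Weight |
|---|---|---|
| $(0)_j$ | $a_jx\ge b_j(t+y)+\sigma_js_{g(j)}$ | $w_j$ |
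| $(1a)_m$ | $x_m\ge p_m(t+y)$ | $2\lambda$ |
| $(1b)$ | $\gamma y\ge qt+\sum_m\big(x_m-p_m(t+y)\big)$ | $\lambda$ |
| $(1c)$ | $z\ge0$ | $\gamma\lambda$ |
| $(2a)_m$ | $x_m\ge(p_m+\beta)(t+y)$ | $\lambda/2$ |
| $(2b)_m$ | $x_m\ge X_m\tau$ | $\lambda'$ |
| $(3)_e$ | $\tilde S-\eta^3\tilde s_e\ge1$ | $\nu$ |
| $(4a)_e$ | $G_e\ge0$ | $\nu\eta$ |
| $(4b)$ | $1-\eta^2+\kappa'z\ge\tilde S$ | $\nu/\eta$ |
| $(4c)_e$ | $v\ge\frac12+\Psi_e+z$ | $\mu$ |
| $(4d)_e$ | $z\ge\delta(4v-1)+K'\Psi_e$ | $W$ |

Table 1

Stage 0 will be a run of $L$. Stages 1 and 2 make the constraints (2b) nonbasic, and these serve as the sign constraints of the second run. In stage 3 the rule chooses a group. Stage 4 brings all the other groups back into their starting position, and the second run follows.

Let $\varphi$ be the least positive value of $w_j(b_j-a_jx)$ over the working constraints and the vertices of $L$. Put

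$$\lambda=\frac{\varphi}{5q},\qquad \theta_0=\varphi,\qquad \theta_1=q\lambda,\qquad \theta_2=\frac{\beta C\lambda}{4},\qquad \theta_3=\nu=\frac{\theta_2}{2k},\qquad\theta_4=0 .$$

Take $\lambda'\le\lambda/2$ so small that $\lambda'p_m<\lambda\beta/2$ for all $m$, and that ii) holds for $L$ with sign weight $\lambda'$. The constant $K\ge1$ is fixed in Lemma 1.

Suppose that each $b_j$ of $L$ changes at a rate of absolute value at most $\sigma_j$, and that a vertex moves so as to keep its constraints tight. Let $\Gamma$ bound the weighted sum of the absolute rates of change of all constraint values, for every vertex, with sign weight $\lambda'$. Take $K'>2\Gamma/\varphi$ and $W=1+\sum_jw_j|b_j|$.

Finally, choose the positive numbers

$$\eta,\quad\mu,\quad\kappa,\quad\kappa',\quad\delta,\quad\varepsilon,\quad\omega$$

in this order, each sufficiently small. A constant hidden in $O(\cdot)$ may depend on quantities fixed before its argument, but not on later ones. All data can be taken rational.

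In the next two sections any of the groups of $L$ may have been deleted from (0). There are finitely many cases, so one choice of constants serves for all.

## 5. The First Run and the Reset

We first show that $v$ and $s$ stay at zero until stage 3.

**Lemma 1** *For $K$ sufficiently large the following holds. At a nondegenerate vertex of $P_0$, $P_1$ or $P_2$ where the sign constraints of $v,s_1,\dots,s_k$ are nonbasic, none of these sign constraints is eligible.*

**Proof.** The variable $v$ occurs in no working constraint, so its slope is zero.

At the vertices in question $t=1$, and the constraint values do not depend on $K$. Each constraint which can be violated there has as its value a linear form in $(x,y,t)$, apart from the term $\sigma_js_{g(j)}$ in (0). When $s_e$ increases at unit rate, $t$ increases at rate $K$. The value of such a constraint therefore changes at $K$ times its present value, plus a rate independent of $K$. For large $K$ every violated constraint becomes more violated, so the slope is nonnegative. □

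Let $R$ be the vertex formed by (1c), all of (2b), and the sign constraints of $v$ and $s$.

**Lemma 2** *In stages 0, 1 and 2 a staged run meets only nondegenerate vertices, and the passages out of these stages are clean. The pivots of stage 0 are those of $L$, and stage 0 cannot end while a working constraint of $L$ is violated. Stage 3 can begin only at $R$.*

**Proof.** By Lemma 1 we may fix $v=s=0$ and $t=1$.

*Stage 0.* When $y=0$, the constraints (0) are those of $L$. Releasing $y\ge0$ multiplies $x$ and the values of these constraints by $1+y$, so its slope is $\Phi_0\ge0$. Hence the pivots are those of $L$. If $\Phi_0<\theta_0=\varphi$, then no working constraint is violated, and $\Phi_0=O(\omega)$.

*Stage 1.* On $y=0$ put $U(x)=\Phi_0(x)+\lambda\|x-p\|_1$. Constraint (1b) is violated on a neighbourhood of the convex hull of $\mathcal V$. There

$$\Phi_1=\Phi_0+2\lambda\sum_m\max(0,p_m-x_m)+\lambda\Big(q+\sum_m(x_m-p_m)\Big)+\gamma\lambda Y=U+3q\lambda .$$

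The vertices in $\mathcal V$ are thus nondegenerate in $P_1$ and have $\Phi_1>\theta_1$. On entering the stage we have $\Phi_1<4q\lambda+O(\omega)<\theta_0$, so that passage is clean.

The function $U$ tends to infinity with $\|x\|$, and its breakpoints lie on constraints of $L$ and on (1a). Its first minimizer along a released ray is therefore in $\mathcal V$, and this point is also the first minimizer of $\Phi_1$. So pivots with $y=0$ stay in $\mathcal V$.

Releasing $y\ge0$ at $x\in\mathcal V$ multiplies $x$ by $1+y$ and has slope $U(x)-2\gamma\lambda$. This is positive unless $x=p$. At $p$ the slope is $-2\gamma\lambda$. It rises to $-\gamma\lambda$ when (1b) becomes satisfied, at $y=Y/2$, and to zero when (1c) becomes tight, at $y=Y$. The pivot ends at $x=Cp$, $y=Y$. This vertex is nondegenerate and has $\Phi_1=0$, so the passage is the only move from it.

*Stage 2.* At that vertex $\Phi_2=d\beta C(\lambda/2+2\lambda')$, which lies strictly between $\theta_2$ and $\theta_1$. Consider the vertices at which (1c) is nonbasic and, for each $m$, one of $(1a)_m$ and $(2b)_m$ is nonbasic. Let $I$ be the set of $m$ for which it is $(1a)_m$. By the choice of $\beta$ these vertices are nondegenerate, and the violated constraints are $(2a)_m$ and $(2b)_m$ for $m\in I$.

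Releasing (1c) has slope $\sum_{m\in I}(\lambda\beta/2-\lambda'p_m)\ge0$. Releasing $(2b)_m$ has slope zero. Releasing $(1a)_m$ changes only $x_m$, passes $(2a)_m$, and stops at $(2b)_m$. So the run stays among these vertices.

We have $\Phi_2>\theta_2$ unless $I=\emptyset$, that is, unless the vertex is $R$. At $R$ we have $\Phi_2=0$, and each constraint (3) has value $-1$. Hence $\Phi_3=k\nu$ lies strictly between $\theta_3$ and $\theta_2$. □

## 6. The Choice and the Second Run

Put $\bar x=x-X\tau$, $Q_e=\tau-s_e$ and $\kappa''=\kappa'+\kappa(CKk-1)$. Then $G_e=\varepsilon+\kappa''z-Q_e$, and the constraints (0) and (2b) become

$$a_j\bar x\ \ge\ b_jz-\sigma_jQ_{g(j)},\qquad \bar x\ge0. \tag{$*$}$$

Thus $Q_e$ measures how far group $e$ is relaxed, and $z$ will be the scale of the second run.

When $\bar x=0$ and $z=0$, the values of (1a), (1b), (2a) and the sign constraints of $x$ and $y$ are fixed positive multiples of $t$. At every vertex in this section $t\ge1$, and $\bar x$ and $z$ are $O(\delta)$. These constraints therefore hold strictly, and by (B) we may ignore them.

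For $1\le i\le k$ let $E_i=\{1,\dots,k\}\setminus\{i\}$. For $E\subseteq E_i$ let $N(i,E)$ be the vertex formed by

- (1c), all of (2b), $v\ge0$ and $(3)_i$;
- $(4a)_e$ for $e\in E$, and $s_e\ge0$ for $e\in E_i\setminus E$.

**Lemma 3** *Stage 3 consists of one pivot, from $R$ to some $N(i,\emptyset)$, followed by a clean passage. The vertices $N(i,E)$ are nondegenerate in $P_4$. If $E\ne E_i$, every pivot of $P_4$ from $N(i,E)$ leads to $N(i,E\cup\{e\})$ for some $e\in E_i\setminus E$. At $N(i,E_i)$ only $v\ge0$ is eligible.*

**Proof.** At $R$ only the constraints (3) are violated in $P_3$. They do not involve $x$ or $v$, and increasing $z$ makes them worse. So the eligible constraints are the sign constraints of $s$. When $s_i$ increases, every $Q_e$ stays positive, so $(*)$ continues to hold. The constraints $(3)_e$ with $e\neq i$ become satisfied at $s_i=1$, and the pivot ends on $(3)_i$ at $s_i=1/(1-\eta^3)$. This is $N(i,\emptyset)$, where $\Phi_3=0$.

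At $N(i,E)$ we have $s_e=\tau-\varepsilon$ for $e\in E$, and

$$S=1+\eta^3s_i,\qquad s_i=S-|E|(\tau-\varepsilon).$$

Hence $S=1+O(\eta^3)$. Also $Q_e=\varepsilon$ for $e\in E$, while $Q_f\ge\tau-S\ge C>5$ for $f\notin E$. This determines the signs of the basic constraints.

- The constraints (0) hold strictly.
- The constraints $s_i\ge0$ and $(3)_e$, $e\ne i$, hold strictly if $E=\emptyset$ and are violated otherwise. The value of $(3)_e$ is $\eta^3(s_i-s_e)$.
- We have $G_f<-4$ for $f\notin E$, and (4b) is violated by $\eta^2+O(\eta^3)$.
- Every $\Psi_e$ is less than $-4$, except that $\Psi_i=0$ when $E=E_i$. So (4c) and (4d) hold strictly, except that $(4c)_i$ is violated when $E=E_i$.

Thus these vertices are nondegenerate. At $N(i,\emptyset)$ we have $0<\Phi_4=O(\eta)<\theta_3$, so the passage is clean. We now examine the slopes. There are four cases.

1\. *The nonbasic constraint $s_e\ge0$ or $(4a)_e$, where $e\in E_i$.*

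Let $r_e$ be the direction of release, scaled so that $s_e$ increases at unit rate. Along it $S$ changes at the rate

$$-\frac{\eta^3}{1-\eta^3+\eta^3CK\,|E\setminus\{e\}|}=-\eta^3+O(\eta^6),$$

and $G_e$ changes at the rate $1+O(\eta^3)$. So (4b) contributes $-\nu\eta^2+O(\eta^5)$ to the slope. The constraints (3) contribute $O(\eta^3)$, constraint $(4c)_i$ contributes $O(\mu)$, and $s_i\ge0$ contributes $O(\omega)$.

The sum of all the $G_f$ depends only on $S$, so it changes at the rate $O(\eta^3)$. Every $G_f$ with $f\ne e$ is either negative or held at zero. The constraints (4a) therefore contribute $O(\eta^4)$ while $G_e<0$, and $\nu\eta+O(\eta^4)$ once $G_e\ge0$.

If $e\in E$, the slope is thus positive. If $e\notin E$, these estimates hold along the whole segment to $N(i,E\cup\{e\})$. The slope is less than $-\nu\eta^2/2$ on this segment and positive beyond it, so the pivot ends there.

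2\. *The constraint $(3)_i$.*

Here $S$ increases at the rate $1+O(\eta^3)$, and the rates of all the $s_f$ are bounded independently of $\eta$. The contribution of (4b) is $\nu/\eta+O(\eta^2)$, which dominates the others. The slope is positive.

3\. *The constraint (1c).*

Let $z$ increase at unit rate. In the coordinates $(\tilde s,z)$, the constraints (3), (4a) and (4b) involve $z$ only through the terms $\kappa'z$. For $e\in E_i\setminus E$ we have $\tilde s_e=-\kappa z$. So $\tilde s$ moves in the direction

$$-\kappa\sum_{e\in E_i\setminus E}r_e+O(\kappa').$$

If $E\ne E_i$, case 1 shows that the slope is at least $\kappa\nu\eta^2/2-O(\kappa')-O(\omega)>0$. If $E=E_i$, then $\Psi_i$ stays zero and the violation of $(4c)_i$ grows at unit rate. The slope is then at least $\mu-O(\kappa')-O(\omega)>0$.

4\. *The constraints (2b) and $v\ge0$.*

No violated constraint involves $x$, so each $(2b)_m$ has slope zero. The slope of $v\ge0$ is zero if $E\ne E_i$, and $-\mu$ if $E=E_i$. □

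Fix the index $i$ chosen by the rule. Let $L'$ consist of the retained groups of $L$ other than group $i$, with sign weight $\lambda'$. We identify its constraints with the corresponding ones in $(*)$. For a vertex $B$ of $L'$, let $\widehat B$ be the vertex of $P_4$ formed by $B$, $(3)_i$, $(4c)_i$, $(4d)_i$, and $(4a)_e$ for $e\in E_i$.

**Lemma 4** *Suppose that $L'$ has at least one group. Every $\widehat B$ is nondegenerate. If $B$ violates a working constraint of $L'$, then the pivots from $\widehat B$ are exactly those to $\widehat{B'}$, where $B\to B'$ is a pivot of $L'$. From $N(i,E_i)$ two forced pivots lead, through a nondegenerate vertex, to $\widehat{B_0}$, where $B_0$ is the origin of $L'$.*

**Proof.** If $\zeta$ and $\zeta'$ denote the values of $(4c)_i$ and $(4d)_i$, then

$$(1-4\delta)z=\delta+(K'+4\delta)\Psi_i+4\delta\zeta+\zeta' . \tag{$**$}$$

At $\widehat B$ we therefore have $z=\delta/(1-4\delta)$, and $Q_e=\varepsilon+\kappa''z$ for $e\ne i$. After division by $z$, the constraints $(*)$ outside group $i$ are those of $L'$, with $b_j$ lowered by $\sigma_j(\varepsilon/z+\kappa'')$. By the order in which the constants were chosen, this change is small enough for (A).

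It follows that $\bar x=O(\delta)$. Also $s$ differs by $O(\delta)$ from its value at $N(i,E_i)$. So group $i$ holds strictly, since $Q_i>4$. The basic constraints among (1c), (4c), (4d) and $v\ge0$ hold strictly. Those among (3), (4a), (4b) and $s\ge0$ keep the signs they had at $N(i,E_i)$. Thus $\widehat B$ is nondegenerate.

Releasing a member of $B$ changes only $x$. By (A) and (B), these pivots are those of $L'$. We must show that nothing else is eligible when $B$ violates a working constraint. No violated constraint involves $v$, so we disregard its motion.

Let $D$ be the direction in which $z$ increases at unit rate while $B$, $(3)_i$ and the $(4a)_e$ with $e\ne i$ stay tight. Along $D$ each $Q_e$ with $e\ne i$ changes at the rate $\kappa''$, and $\tilde s$ changes at the rate $O(\kappa')$. By $(*)$, the constraints of $L'$ contribute to the slope the penalty of $B$ in $L'$, with an error of at most $\Gamma\kappa''$. That penalty is at least $\varphi$. The other constraints contribute $O(\kappa')+O(\omega)$. Hence the slope of $D$ is at least $\varphi/2$.

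- By $(**)$, releasing $(4c)_i$ or $(4d)_i$ gives a positive multiple of $D$.
- Releasing $(4a)_e$ at unit rate increases $\Psi_i$ at unit rate. By $(**)$, this direction is at least $K'$ times $D$, plus a direction in which $z$ is fixed and $Q_e$ falls at unit rate. In the latter direction the constraints of $L'$ contribute at least $-\Gamma$, and the others contribute a positive amount by case 1 of Lemma 3. The slope is at least $K'\varphi/2-\Gamma>0$.
- Releasing $(3)_i$ changes neither $z$, nor $\bar x$, nor any $Q_e$ with $e\ne i$. The slope is positive by case 2 of Lemma 3.

It remains to describe the two pivots from $N(i,E_i)$. The first increases $v$. Its slope is $-\mu$ until $(4d)_i$ becomes violated at $v=\frac14$, and then $-\mu+4\delta W<0$. It ends on $(4c)_i$ at $v=\frac12$, where the slope becomes $4\delta W$. This vertex is nondegenerate.

Here $(4c)_i$ is not eligible. The slopes of (2b) and $(3)_i$ are as before. Releasing $(4a)_e$ still has positive slope, since it also increases the violation of $(4d)_i$. Only (1c) remains, and its ray leads to $\widehat{B_0}$. Along this segment the slope is at most

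$$-W(1-4\delta)+\sum_jw_j|b_j|+O(\kappa')+O(\omega)<0 .$$

Beyond $\widehat{B_0}$ it is the slope of $(4d)_i$ at $\widehat{B_0}$. This is positive, because $B_0$ violates a working constraint by ii). So the second pivot ends at $\widehat{B_0}$. □

## 7. The Lower Bound

We can now complete the induction.

**Theorem 2** *For every $k\ge2$ there is a $k$-hard system with $(k^2+5k-10)/2$ variables and $O(k^3)$ constraints.*

**Proof.** Given the $k$-hard system $L$, form $P^*$ from the systems of §4. The constraints (0) keep their groups. All other working constraints, including rungs 1 to 4, form group $k+1$. We have added $k+3$ variables and $3d+4k+7$ working constraints, which gives the stated sizes.

We first find a strictly feasible point of $P_4$. Take $z$ large, and put

$$s_e=1+\kappa z,\qquad y=Yt+z,\qquad v=3z,\qquad x=X(\tau+z).$$

The value of $(0)_j$ is $\sigma_j(Q_{g(j)}+z)>0$. The sign constraints and (1a), (1c), (2a), (2b) clearly hold strictly. So does (1b), because

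$$qt+2\beta d(Ct+z)<2qt+\gamma z=\gamma y .$$

Since $\tilde s_e=1$, the constraints (3) hold strictly, as do (4a) and (4b) for large $z$. Finally $\Psi_e\le k\kappa'z$, which gives (4c) and (4d). By Theorem 1, $P^*$ has a strictly feasible point.

Now retain $r$ of the $k+1$ groups. We claim that every vertex reached in fewer than $F_r$ pivots is nondegenerate and violates a working constraint. There are two cases.

1\. *Group $k+1$ is deleted.*

What remains is $P_0$, with its constant terms multiplied by $1+h$. The slope of $h\ge0$ is $\Phi_0\ge0$. By Lemmas 1 and 2 the pivots are those of $L$ with $r$ groups, and the claim follows.

2\. *Group $k+1$ is retained.*

The origin is nondegenerate and violates rung 4, which settles $r\le2$. Let $r\ge3$. By Theorem 1 and Lemmas 2, 3 and 4, every sequence of pivots follows a staged run, at least until it reaches a vertex $\widehat B$ for which $B$ satisfies the working constraints of $L'$. Up to that point all its vertices are nondegenerate. Each violates a working constraint, namely rung 4 before stage 4 and (4b) during stage 4.

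Stage 0 is a run of $L$ with $r-1$ groups, and cannot end in fewer than $F_{r-1}$ pivots. The system $L'$ has at least $r-2$ groups, so the second run needs at least $F_{r-2}$ pivots. This proves the claim.

Finally, perturb the right-hand sides of the working constraints of $P^*$ by small generic rational amounts. The system becomes nondegenerate and stays strictly feasible. By (A) and the claim, the sequences of fewer than $F_r$ pivots are unchanged. The perturbation does not depend on $\omega$, so the resulting system is $(k+1)$-hard. □

**Theorem 3** *For every $k\ge2$ there is a feasible instance of (LP), with rational data, $c=0$, and $n=O(k^3)$ variables of which $d=O(k^2)$ are nonbasic, having the following property. Started from the slack basis, the penalty method makes only nondegenerate pivots, and needs at least $F_k$ of them to reach a feasible basis. This holds for every pivoting rule and every sequence of positive penalty parameters.*

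**Proof.** Take the system of Theorem 2 with all its groups and a sufficiently small rational $\omega$, and convert it to an instance of (LP) as in §2. □

Since $F_k$ grows exponentially in $k$, this is the bound announced in §1. The method does not stop prematurely on these instances. From an infeasible vertex, the direction towards a feasible point has negative slope and is a nonnegative combination of directions of release. Hence some constraint is eligible.

## 8. Early Termination Condition

Suppose that feature ii) of §1 is dropped, so that a nonbasic constraint may be released in either direction, while the long step is kept. For comparison with Theorem 3 we record that short sequences of pivots then exist. The proof is the argument of Kalai and Kleitman [8, 9], adapted to long steps.

**Theorem 4** *Let $\Phi$ be a linear function plus the penalty of a nondegenerate system with $n$ constraints in $d\ge1$ variables, and suppose that $\Phi$ is bounded below. If constraints may be released in either direction, then from every vertex some sequence of at most $(2d)^{1+\log_2n}$ pivots reaches a minimizer of $\Phi$.*

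**Proof.** Near a vertex, $\Phi$ is a separable convex function of the values of the nonbasic constraints. So a vertex which admits no pivot is a minimizer.

Let $f(d,n)$ be the least number with the following property. In any such problem in $d$ variables, if $J$ is a set of at most $n$ constraints and $N\subseteq J$ is a vertex, then at most $f(d,n)$ pivots suffice to reach either a minimizer or a vertex not contained in $J$. Put $f(0,n)=f(d,0)=0$.

Let $l=f(d,\lfloor n/2\rfloor)$, and suppose that $l$ pivots from $N$ do not suffice. Let $J'\subseteq J$ be the union of the vertices reachable in at most $l$ pivots. The definition of $l$ implies $|J'|>\lfloor n/2\rfloor$. Choose a constraint in $J'$ whose hyperplane has the least minimum of $\Phi$.

We reach this hyperplane in at most $l$ pivots. Within it we leave $J$ or reach its minimum in at most $f(d-1,n)$ more. Unless we have finished, one further pivot takes $\Phi$ below this minimum, and no constraint of $J'$ can be tight again. Since $|J\setminus J'|\le\lfloor n/2\rfloor$, another $l$ pivots suffice. Hence

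$$f(d,n)\le2f(d,\lfloor n/2\rfloor)+f(d-1,n)+1 .$$

It follows that $f(d,n)+1\le2\sum_{i=1}^d\big(f(i,\lfloor n/2\rfloor)+1\big)$, and induction on the number of binary digits of $n$ gives the bound. □

Thus, on the instances of Theorem 3, the early termination condition raises the length of the shortest sequence of pivots from at most $n^{O(\log n)}$ to $2^{\Omega(n^{1/3})}$.

Two questions remain open. Our constants were chosen only to be small or large enough, and we have no polynomial bound on their lengths. Theorem 3 therefore excludes polynomial and quasi-polynomial bounds in $n$, but not a bound polynomial in the length of the input. Also, our matrices are not incidence matrices, so the theorem does not decide whether the network algorithm of [7] has a polynomial pivoting rule. It does show that any bound polynomial in the size of the graph must use the network structure.
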